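# When Does the Forward Search Give Exactly the Least Trimmed Squares Subset?

Claude

*Autonomous unpublished manuscript*

## Abstract

Information criteria for outlier detection are monitored along a sequence of subsets, supplied either by the Forward Search or by Least Trimmed Squares. We ask at how many steps the two subsets are identical. The setting is normal regression with a fixed number of bounded, independently sampled explanatory variables, and a search started from a consistent estimate at a fixed fraction of the sample. If the leverages vary, the final unbroken run of agreement has length of order $(n/\log n)^{1/2}$. If they are equal, the order is $(n/\log n)^{2/3}$. In both cases the number of disagreements on that scale is asymptotically Poisson, with an explicit mean. At a fixed positive trimming proportion beyond the start, the subsets differ in $O_P(1)$ observations and coincide with a limiting probability strictly between zero and one. A limited fraction of remote outliers does not alter these results before the first outlier enters.

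*Keywords:* BIC; Forward Search; Least Trimmed Squares; leverage; monitoring; Poisson approximation.

## 1. Introduction

We determine how often the Forward Search (FS) solves the Least Trimmed Squares (LTS) problem exactly. Riani et al. (2022) detect outliers by maximizing a BIC over subsets of increasing size, generated by either method. They remark in their §3.4 that conditions for the two methods to give the same subsets had not been investigated. The FS needs one least squares fit at each step, whereas LTS is a combinatorial optimization. We turn the remark into a counting question: at how many steps does the cheap algorithm find the optimum, and what decides the number?

The closest results we know concern the estimates. Johansen and Nielsen (2016, Theorem 3.5) give a linear expansion of the FS estimator, uniformly along the search and for more general errors and regressors than ours. Its leading term is that of LTS (Víšek, 2006), so the estimates differ by $o_P(n^{-1/2})$. Exchanging one observation moves an estimate by about $1/n$, so these expansions cannot show whether the subsets ever agree. We work on that finer scale.

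Section 2 gives our conditions: normal errors, bounded random regressors and a consistent start. Section 3 bounds the distance between the two sequences. Section 4 treats the end of the search, where disagreements are rare. They come from pairs of observations when leverages vary and from triples when they do not, which produces the exponents $1/2$ and $2/3$. Section 5 finds the limiting probability of agreement in the middle of the search. Remote outliers are added in §6 and examples are in §7. Two technical lemmas are proved in the appendix.

## 2. Two Sequences of Subsets

Let $y_i=x_i^T\beta+\epsilon_i$ for $i=1,\dots,n$. For a subset $S$, let $\theta_S$ be the least squares estimate, $R(S)$ the residual sum of squares and $V_S=\sum_S x_ix_i^T$. Let $S_h(\theta)$ consist of the $h$ observations with the smallest $|y_i-x_i^T\theta|$, and let $T_h(\theta)$ be its least squares estimate.

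1. **LTS** (Rousseeuw, 1984). The subset $L_h$ is the exact minimizer of $R(S)$ over $|S|=h$. Its estimate is $\theta_h^L$.
2. **The FS** (Hadi and Simonoff, 1993; Atkinson and Riani, 2000). Here $F_h=S_h(\theta^F_{h-1})$ and $\theta_h^F=T_h(\theta^F_{h-1})$. Observations may leave the subset as well as enter it.

We call $S$ *stable* if $V_S$ is nonsingular and $S=S_{|S|}(\theta_S)$. Ties have probability zero for the subsets that arise below.

**Condition 1.** The pairs $(x_i,\epsilon_i)$ are independent and identically distributed, with $\epsilon_i\sim N(0,\sigma^2)$ independent of $x_i$. The vector $x_i$ is bounded and of fixed dimension $p$, and $\Sigma=Exx^T$ is nonsingular.

**Condition 2.** The search begins at $h_0=\lceil u_0n\rceil$, where $0<u_0<1$, from an estimate $\theta^F_{h_0-1}$ that is consistent for $\beta$.

By equivariance we take $\beta=0$, $\sigma=1$, $\Sigma=I$ and $|x|\le B$. Let $\nu$ be the law of $v=\pm x$ with an independent fair sign. The standardized leverage is $\ell=|v|^2$. With $v_1,v_2,v_3$ independent from $\nu$, put
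$$G=E|\ell_1-\ell_2|,\qquad J=E\{(v_2^Tv_3-v_1^Tv_2)_+(v_2^Tv_3-v_1^Tv_3)_+\}.$$
Thus $G$ is the Gini mean difference of the leverages, and $G=0$ exactly when $\ell=p$ almost surely. Always $J>0$: take $v_2$ and $v_3$ near a nonzero point of the support and $v_1$ near its negative.

We write $W(\theta,r)=\{|y-x^T\theta|\le r\}$, and $r_h$ for the $h$th smallest $|y_i|$. Finally,
$$\rho(r)=\frac{2r\phi(r)}{2\Phi(r)-1}\in(0,1).$$
At the $h/n$ quantile of $|y|$, $1-\rho$ is the consistency factor $\sigma^2(h)$ in the BIC of Riani et al. (2022). Constants $C$ may change from line to line.

## 3. The Distance between the Sequences

Let $\Omega_n$ be the event that $\max|y_i|\le C(\log n)^{1/2}$ and
$$|\#A-nP(A)|\le C[\{nP(A)\log n\}^{1/2}+\log n] \tag{1}$$
for all Boolean combinations $A$ of at most ten quadratic inequalities in $(x,y)$. Here $\#A$ is the number of observations in $A$. These sets form a Vapnik–Chervonenkis class. By the relative deviation inequality (Boucheron et al., 2005, Theorem 5.1), $C$ can be chosen so that $P(\Omega_n^c)\le n^{-2p-5}$. Integration over level sets extends (1) to sums over $A$ of a quadratic function $g$, with the bound multiplied by $2\sup_A|g|$.

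The next lemma sharpens the contraction argument of Johansen and Nielsen (2016) to a remainder of nearly order $1/n$.

**Lemma 1.** *Under Condition 1 there are $\delta>0$ and $\rho_1<1$ such that, on $\Omega_n$, for large $n$, $h\ge h_0-1$ and $|\theta|,|\theta'|\le\delta$:*

1. $|S_h(\theta)\triangle S_h(\theta')|\le C(ne^{-r_h^2/4}|\theta-\theta'|+\log n)$;
2. $|T_h(\theta)-T_h(\theta')|\le\rho_1|\theta-\theta'|+Cr_hn^{-1}\log n$;
3. $|T_h(0)|\le Cn^{-1/2}\log n$ *and* $|T_h(\theta)-T_{h-1}(\theta)|\le Cr_h/n$;
4. $|\theta_h^L|\le\delta$ *and* $R(L_h)\ge n/C$.

**Proposition 1.** *Assume Condition 1. Suppose that $\Omega_n$ holds, $n$ is large and $|\theta^F_{h_0-1}|\le\delta$. For all $h\ge h_0+C\log n$, the estimates $\theta^F_{h-1}$, $\theta_h^F$ and $\theta^L_{h-1}$ lie within $Cr_hn^{-1}\log n$ of $\theta_h^L$. So does $\theta_S$ for every stable $S$ with $|S|=h$ and $|\theta_S|\le\delta$. Moreover*
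$$|F_h\triangle L_h|\le C\log n,\qquad 0\le n\log\{R(F_h)/R(L_h)\}\le C(\log n)^3/n .$$

The last quantity is the difference between the two BIC trajectories at step $h$.

**Proof of Proposition 1.** By parts 2 and 3 of Lemma 1, $T_h$ maps the ball of radius $\delta$ into itself. Both $\theta_h^L$ and $\theta_S$ are fixed points of $T_h$, and $\theta^L_{h-1}$ is within $Cr_h/n$ of its image. Part 2 gives the bounds for $\theta_S$ and $\theta^L_{h-1}$. It follows that
$$|\theta_h^F-\theta_h^L|\le\rho_1|\theta^F_{h-1}-\theta^L_{h-1}|+Cr_hn^{-1}\log n .$$
Since $r_h$ increases, iteration gives the bounds for the search. Part 1 then bounds $|F_h\triangle L_h|$. Finally,
$$R(F_h)\le\sum_{L_h}(y_i-x_i^T\theta^F_{h-1})^2\le R(L_h)+Cn|\theta^F_{h-1}-\theta_h^L|^2,$$
and part 4 completes the proof. □

Part 2 also gives $\theta_h^L=O_P(n^{-1/2})$ for any sequence $h\ge h_0$. Indeed $T_h(0)$ has that order, because the signs of the errors are independent of their absolute values.

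## 4. The End of the Search

Let $D_K$ be the number of $h\ge n-K$ for which $F_h\ne L_h$. Let $K^*$ be the smallest $k$ for which $F_{n-k}\ne L_{n-k}$.

**Theorem 1.** *Assume Conditions 1 and 2, and let $0<\lambda<\infty$.*

*(a) If $K^2\log n/n\to\lambda$, then $D_K$ converges in law to the Poisson distribution with mean $G\lambda/8$.*

*(b) If $G=0$ and $K^3(\log n)^2/n^2\to\lambda$, then $D_K$ converges in law to the Poisson distribution with mean $2J\lambda/27$.*

*Consequently, for $t>0$,*
$$P\{K^*>t(n/\log n)^{1/2}\}\to e^{-Gt^2/8}$$
*and, when $G=0$,*
$$P\{K^*>t(n/\log n)^{2/3}\}\to e^{-2Jt^3/27}.$$

**Proof of Theorem 1.** Put $w=(\log n)^2/n$ and $q=Kw(\log n)^{1/2}$. Let $d=2$ in case (a) and $d=3$ in case (b). Then $Kq^d\to0$.

*Revealing the data.* We reveal the observations in a growing region, each enlargement being determined by what has been seen. Given the past, the $k$ unrevealed observations are independent, with the original law conditioned on the complement of the region.

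Relative to an estimate $\theta$, write $z=|y-x^T\theta|$ and $v=\operatorname{sign}(y-x^T\theta)x$. The law of $(z,v)$ is $2\phi(z+v^T\theta)\,dz\,\nu(dv)$. Suppose that $|\theta|\le n^{-1/4}$ and that $z\to\infty$ with $z\le2(\log n)^{1/2}$. The hazard of an observation is then, uniformly,
$$\{1+o(1)\}\,z\,dz\,\nu(dv). \tag{2}$$

A *state* consists of the revealed set $S$, its estimate $\theta$ and a radius $r$, subject to two requirements. The set $S$ lies in $W(\theta,r-3w/4)$. The revealed region lies between $W(\theta,r-w/4)$ and $W(\theta,r+w/4)$.

To reach a first state, choose $b$ with $P(|y|>b)=2K/n$ and reveal $W(0,b)$. The resulting estimate $\theta'$ is $O_P(n^{-1/2})$. Next reveal $W(\theta',b')$, where $b'=b+B|\theta'|$. By (2) this adds $O_P(Kbn^{-1/2})=O_P(n^{1/6})$ observations. The new estimate $\theta$ is therefore within $O_P(bn^{-5/6})$ of $\theta'$.

Now reveal $W(\theta,r)$ with $r=b'+B|\theta-\theta'|+w$. The conditional expected number of further observations is $O_P(Kb^2n^{-5/6})=o_P(1)$. With probability tending to one we thus have a state with $3K/2\le k\le3K$, $|\theta|\le n^{-1/3}$ and
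$$V_S=nI+O(K+n^{1/2}\log n). \tag{3}$$

A *round* starts from a state and orders the unrevealed observations by $z$. Its *cluster* $\mathcal C$ consists of the first observation and those that follow at consecutive spacings of at most $w$. Let $z_1$ and $z_*$ be the first and last values in the cluster. Put $r'=z_*+w$ and reveal $W(\theta,r')$, which contains the old region. Add $\mathcal C$ to $S$, refit, and replace $r$ by $r'$.

We stop early if $r>1.5(\log n)^{1/2}$, if $z_1>r+1$, or if $|\mathcal C|>d$. Before stopping, each refit moves $\theta$ by $O\{(\log n)^{1/2}/n\}=o(w)$. Each round therefore ends in a state, and (3) and $|\theta|\le n^{-1/4}$ persist.

Early stopping has probability $o(1)$. For the first rule, $\max|y_i|\le(2\log n)^{1/2}$ with probability tending to one. By (2), the second rule has probability at most $\sum_{k\ge1}e^{-kb/2}$ and the third has probability $O(Kq^d)$.

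*Reduction to clusters.* In each state $S$ is stable. A gap of at least $w/2$ in $z$ separates $S$ from the other observations, and a gap of at least $w$ follows $S\cup\mathcal C$. By Proposition 1, the estimates that determine $F_h$ and $L_h$ during the round are within $o(w)$ of $\theta$. Both subsets therefore lie between $S$ and $S\cup\mathcal C$, and they agree at the two ends of the round.

Label the first member of $\mathcal C$ as 1 and put $t_i=n(z_i-z_1)/z_1=O(\log^2n)$. For $A\subset\mathcal C$, let $\Lambda_A$ have entries $v_i^TV_S^{-1}v_j$. Least squares updating and (3) give
$$\begin{aligned}R(S\cup A)-R(S)&=z_A^T(I+\Lambda_A)^{-1}z_A\\&=|A|z_1^2+\frac{2z_1^2}{n}\Big\{\sum_At_i-\frac12\Big|\sum_Av_i\Big|^2+O(n^{-1/4})\Big\}.\end{aligned} \tag{4}$$
LTS minimizes (4). The FS, having fitted $S\cup A$, ranks the members of $\mathcal C$ by
$$t_i-v_i^T\sum_{j\in A}v_j+O(n^{-1/4}). \tag{5}$$
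Call the round *discordant* if these two rules give different subsets at some step. This event is determined by the revealed data.

*Probability of a discordant round.* Suppose that $z_1>r+w/4$. By (2), $v_1$ has law $\{1+o(1)\}\nu$. Each of the other $k-1$ observations falls in $dt\,\nu(dv)$ with probability $\{1+o(1)\}(r^2/n)\,dt\,\nu(dv)$. The case $z_1\le r+w/4$ has probability $O(q)$, and upper bounds of the same order hold there. Its contribution is absorbed in the error terms below.

In case (a), only a pair can be discordant. The FS first takes observation 1. By (4), LTS takes observation 2 when
$$t_2<(\ell_2-\ell_1)/2+O(n^{-1/4}).$$
Since $E(\ell_2-\ell_1)_+=G/2$, the conditional probability of a discordant round is
$$\frac{(k-1)r^2}{4n}\{G+o(1)\}+O(q^2). \tag{6}$$

In case (b), (3) gives $v_i^TV_S^{-1}v_i=\{p+O(K/n)\}/n$. Disagreement at the first step thus requires $t_i=O(K/n)$ for some $i\ne1$. Over all rounds this has probability $O(K^3\log n/n^2)=o(1)$.

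There remains the second step of a triple. Ignore for the moment the errors in (4) and (5). As $v_i^Tv_1\le p=|v_1|^2$, the FS retains observation 1. It adds the observation with the smaller $t_i-v_i^Tv_1$, which by (4) gives the better of the two pairs containing 1. The round is therefore discordant exactly when the pair $\{2,3\}$ beats both, that is, when
$$0<t_2<v_2^Tv_3-v_1^Tv_3,\qquad0<t_3<v_2^Tv_3-v_1^Tv_2. \tag{7}$$
The errors change this region by an area $O(n^{-1/4}\log^2n)$. Its expected area is $J$, so the conditional probability is
$$\binom{k-1}{2}\frac{r^4}{n^2}\{J+o(1)\}+O(q^3). \tag{8}$$

*Summation.* With probability tending to one, no round has step $n-K$ in its interior and each discordant round contributes exactly one step to $D_K$. Each $k\le K$ starts at most one round, and all but $O_P(Kq)=o_P(K)$ of these values start one.

Fix $\varepsilon>0$. Uniformly for $\varepsilon K\le k\le K$, we have $r=r_{n-k}+o(1)$, and so $r^2=\{2+o_P(1)\}\log(n/K)$. This is asymptotic to $\log n$ in case (a) and to $\frac23\log n$ in case (b). Rounds with $k<\varepsilon K$ contribute $O(\varepsilon^2)+o(1)$. Hence the sums of (6) and (8) converge in probability to $G\lambda/8$ and $2J\lambda/27$, respectively, while the largest term tends to zero.

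Suppose adapted events have conditional probabilities whose maximum tends to zero and whose sum tends to a constant, both in probability. Their count is then asymptotically Poisson with that mean (Freedman, 1974). This proves (a) and (b). The last statements follow from $\{K^*>K\}=\{D_K=0\}$. □

## 5. The Middle of the Search

### 5.1. A Poisson Model of the Trimming Boundary

Let $h/n\to u\in(u_0,1)$. Put $c=\Phi^{-1}\{(1+u)/2\}$ and $\rho=\rho(c)$. Clusters are no longer isolated, and we need the whole process of observations near the boundary.

Let $\Pi$ be a Poisson process of points $(s,v)$ with intensity $ds\,\nu(dv)$, together with a point at $s=0$ having an independent mark from $\nu$. A *configuration* $A$ is a set of points differing finitely from $A^\circ=\{s\le0\}$. Write $\sum^\pm$ for the sum over $A\setminus A^\circ$ minus the sum over $A^\circ\setminus A$, and put
$$N(A)=\sum\nolimits^\pm1,\qquad M(A)=\sum\nolimits^\pm v,\qquad H(A)=\sum\nolimits^\pm s-\tfrac12\rho|M(A)|^2.$$
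Let $A(m,j)$ be the configuration with $N=j$ formed by the points with the lowest scores $s-v^Tm$. Almost surely there are no ties for any of the countably many $m=\rho M(A)$, nor among values of $H$ with the same $N$.

The analogue of LTS is the minimizer $A_j^L$ of $H$ subject to $N=j$. The analogue of the FS is an *entire search*. This is a sequence satisfying $A_j=A(\rho M(A_{j-1}),j)$ for all integers $j$, with $M(A_j)=O(|j|)$ as $j\to-\infty$.

For integers $a,g\ge0$, form $\Pi^{a,g}$ by adding $g$ to every $s>a$. Its law is that of $\Pi$ conditioned to have no point in $(a,a+g]$. In particular, it is absolutely continuous with respect to the law of $\Pi$.

**Lemma 2.** *For each small $\eta>0$ there is an almost surely finite $\xi\ge1$ with the following property. In every $\Pi^{a,g}$, and for every $m$ without ties, the configuration $A=A(m,j)$ satisfies*
$$|M(A)|\le(1+\eta)|m|+\eta|j|+\xi. \tag{9}$$
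*In the coordinates of $\Pi$, it is a set $\{s\le f(v)\}$ with*
$$f\le j+C(|m|+\eta|j|+\xi),\qquad |f|+|A\triangle A^\circ|\le C(|m|+|j|+\xi). \tag{10}$$
*The constant $C$ does not depend on $\eta$.*

**Proof of Lemma 2.** For some $\tau$ we have $f(v)=\psi(\tau+v^Tm)$, where $\psi(x)=x-\min\{(x-a)_+,g\}$ has Lipschitz constant one. Let $\bar f=\sup_{|v|\le B}|f(v)|$. The sets $\{s\le f(v)\}$ form a Vapnik–Chervonenkis class as all the parameters vary.

The exponential inequality for such classes and the Borel–Cantelli lemma give a uniform strong law. For any $\varepsilon>0$, both $|N(A)-Ef|$ and $|M(A)-Evf|$ are at most $\varepsilon\bar f+\xi$. Since $f$ oscillates by at most $2B|m|$,
$$|f-j|\le2B|m|+\varepsilon\bar f+\xi .$$
With $|A\triangle A^\circ|\le\#\{|s|\le\bar f\}$, this gives (10) for small $\varepsilon$. Also $|Evf|=|Ev\{f(v)-f(0)\}|\le|m|$ by the Cauchy–Schwarz inequality, which gives (9). □

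Take $\eta$ with $\rho(1+\eta)<1$. Iterating (9) shows that every entire search satisfies
$$|M(A_j)|\le C(\eta|j|+\xi). \tag{11}$$
Entire searches therefore occupy a finite number $\zeta_j$ of configurations at time $j$, and $\zeta_j$ cannot increase with $j$. A diagonal argument, applied to searches started ever earlier from $m=0$, shows that $\zeta_j\ge1$.

The minimizer $A_j^L$ exists. To see this, write
$$H(A)=\min_m\Big\{\sum\nolimits^\pm(s-v^Tm)+|m|^2/(2\rho)\Big\}$$
and minimize first over $A$. The resulting function of $m$ is locally Lipschitz, with gradient $m/\rho-M(A(m,j))$ almost everywhere. By (9) it tends to infinity with $|m|$. The minimizer satisfies $A_j^L=A(\rho M(A_j^L),j)$, and so also obeys (11).

### 5.2. The Probability of Agreement

For a stable set $S$ of size $h$ with residuals $e_i$, put $r=\max_S|e_i|$ and $\mu_n=2n\phi(r)$. Its *window* $\Pi_n(S)$ consists of the points
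$$(s_i,v_i)=\big(\mu_n(|e_i|-r),\ \operatorname{sign}(e_i)x_i\big),\qquad|s_i|\le(\log n)^3 .$$
Let $\Pi_n$ be the corresponding restriction of $\Pi$, and let $V=\sum_1^nx_ix_i^T$. Call $S$ *typical* if its window has at most $n^{1/4}$ points and each of
$$\|V_S/h-I\|,\qquad\|V/n-I\|,\qquad|2\Phi(r)-1-h/n|$$
is at most $n^{-1/4}$. By §3, $L_h$ is typical with probability tending to one.

The following identity is of Kac–Rice type.

**Lemma 3.** *Under Condition 1, for each $\alpha<\infty$ and uniformly over measurable sets $\mathcal E$,*
$$E\,\#\{S\text{ stable and typical}:|S|=h,\ n^{1/2}|\theta_S|\le\alpha,\ \Pi_n(S)\in\mathcal E\}=\Gamma_\alpha P(\Pi_n\in\mathcal E)+o(1),$$
*where $\Gamma_\alpha\to(1-\rho)^{-p}$ as $\alpha\to\infty$.*

**Theorem 2.** *Assume Conditions 1 and 2, and let $h/n\to u\in(u_0,1)$. Let $Q$ be the law of $\Pi$ given $A_0^L=A^\circ$. Under $Q$ there is almost surely exactly one entire search $(A_j^F)$. The number $|F_h\triangle L_h|$ converges in law to $|A_0^F\triangle A^\circ|$, and $\theta_h^F-\theta_h^L=O_P(n^{-1})$. In particular*
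$$P(F_h=L_h)\to\pi(u)=Q(A_0^F=A^\circ),\qquad0<\pi(u)<1.$$

The limit depends only on $\rho$ and $\nu$. By bounded convergence, the expected proportion of steps at which the FS is optimal tends to $(1-u_0)^{-1}\int_{u_0}^1\pi(u)\,du$.

**Proof of Theorem 2.**

*A window determines the subsets.* Fix a realization of $\Pi$. Consider any sequence of samples in $\Omega_n$, with starting values in the ball of radius $\delta$. Suppose each has a typical stable set $S$ of size $h$ with $|\theta_S|\le\delta$ and $\Pi_n(S)=\Pi_n$.

A subset $S'$ differing from $S$ only in the window corresponds to a configuration $A$. Since $\mu_nr/h\to\rho$, least squares updating gives
$$\mu_n(\theta_{S'}-\theta_S)=\rho M(A)+o(1)|A\triangle A^\circ| \tag{12}$$
and, for fixed $A$,
$$R(S')-R(S)=r^2N(A)+(2r/\mu_n)\{H(A)+o(1)\}. \tag{13}$$

For $|j|\le\log n$, Proposition 1 shows that the estimates determining $F_{h+j}$ and $L_{h+j}$ have the form $\theta_S+m/\mu_n$ with $|m|\le C(\log n)^2$. By (10), the corresponding subset is $A(m,j)$ and differs from $S$ only in the window.

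For fixed $j$, (9), (10) and (12) bound the value of $m$ belonging to the stable set $L_{h+j}$. This set therefore lies in a fixed finite family. By (13), it equals $A_j^L$ for large $n$.

For the FS, the same inequalities give
$$|m_j|\le\rho_2|m_{j-1}|+C(|j|+\xi),\qquad\rho_2<1.$$
Iteration from $j=-\lfloor\log n\rfloor$ yields $\limsup_n|m_j|\le C(|j|+\xi)$. Every subsequence thus has a further subsequence along which each $F_{h+j}$ is eventually a fixed configuration. By (12) and the absence of ties, these configurations form an entire search. If that search is unique, $F_{h+j}=A_j^F$ for large $n$.

The sequence of samples was arbitrary. How large $n$ must be in these conclusions therefore depends only on $\Pi$ and $j$.

*The window of $L_h$.* Stable sets are cut out by two half-spaces, so there are at most $(n+1)^{2p+4}$ of them. Hence $\Omega_n^c$ contributes $o(1)$ in Lemma 3. By the preceding step, apart from windows of probability $o(1)$, a set counted there is $L_h$ exactly when $A_0^L=A^\circ$. Thus, uniformly in $\mathcal E$,
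$$P\{n^{1/2}|\theta_h^L|\le\alpha,\ \Pi_n(L_h)\in\mathcal E\}=\Gamma_\alpha P(\Pi_n\in\mathcal E,\ A_0^L=A^\circ)+o(1).$$
Let $\alpha\to\infty$ and recall that $\theta_h^L=O_P(n^{-1/2})$. It follows that $P(A_0^L=A^\circ)=(1-\rho)^p$. It also follows that $\Pi_n(L_h)$ can be coupled to equal $\Pi_n$, with $\Pi\sim Q$, with probability tending to one.

The window of $L_{h+1}$ also converges in law to $Q$. By (12), its limit is the image of $\Pi$ under
$$(s,v)\mapsto(s-\rho v^TM(A_1^L)-\tau,\ v),$$
where $\tau$ places the highest point of $A_1^L$ at zero. So this map preserves $Q$. It preserves the ordering of scores, and changes $H$ only by an affine function of $N$. It therefore carries optima to optima and entire searches to entire searches, with time shifted by one. In particular, $\zeta_j$ is stationary for $j\ge0$. Being nonincreasing, it is $Q$-almost surely constant there.

*Uniqueness.* We use a local modification argument of the kind familiar in percolation (Burton and Keane, 1989). Suppose that $Q(\zeta_0\ge2)>0$, and take a realization with $A_0^L=A^\circ$ and $\zeta_0\ge2$.

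For small $\eta$, (10) and (11) show that every entire search has $f\le C\xi$ at all times $j\le0$. This holds in every $\Pi^{a,g}$. If $a>C\xi$, the entire searches of $\Pi$ and $\Pi^{a,g}$ therefore agree up to time zero. Also $A^\circ$ remains optimal, since inserting the gap cannot decrease any value of $H$.

Let $j_a=N(\{s\le a\})$. The bound (11) at time $j_a-1$ does not involve $g$. For large $g$, every entire search of $\Pi^{a,g}$ thus equals $\{s\le a\}$ at time $j_a$, and $\zeta_{j_a}=1$. There are countably many pairs $(a,g)$, so for one of them all this occurs with positive probability. By absolute continuity, $\zeta_j$ is then nonconstant with positive $Q$-probability, a contradiction.

The coupling and (12) now prove the convergence statements.

*Strict inequalities.* Take $a=0$ and $g$ large. By (11), both the optimum and the entire search of $\Pi^{0,g}$ equal $A^\circ$ at time zero. Hence $\pi(u)>0$.

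Next insert a cluster near the middle of this gap: a pair if $G>0$, or a triple if $G=0$. This increases $\xi$ by a bounded amount and preserves absolute continuity. For large $g$, both sequences still equal $A^\circ$ at time zero and next add the members of the cluster. With $t_i=(s_i-s_1)/\rho$, they follow the rules (4) and (5) without error terms.

The calculations leading to (6) and (8) show that the two rules disagree on a set of clusters of positive measure. Thus $Q(A_j^F\ne A_j^L)>0$ for $j=1$ or $j=2$. By stationarity, $\pi(u)<1$. □

## 6. Remote Outliers

Now let $n$ count only the good observations, and add $n'$ outliers. Put $\kappa=\sup_{\theta\ne0}P(x^T\theta=0)$.

**Proposition 2.** *Assume Condition 1 for the good observations, and Condition 2. Suppose that every outlier has $|x|\le B$ and $|y-x^T\beta|\ge2\sigma(\log n)^{1/2}$, and that $\limsup n'/n<u_0-\kappa$. With probability tending to one, $F_h$ and $L_h$ are unchanged by the outliers for all $h_0\le h\le n$. Theorems 1 and 2 then hold for these steps.*

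**Proof of Proposition 2.** With probability tending to one, the good errors are at most $(2\log n)^{1/2}$ in absolute value. For $|\theta|\le\delta$, all outliers are then ranked after all good observations. The search is unchanged, and it remains to show that $|\theta_h^L|\le\delta$.

Fix a large $T$. If $\delta\le|\theta|\le(\log n)^{1/2}/B$, the squared residuals of the outliers exceed $T$. The lower bound used in the appendix for part 4 of Lemma 1 is therefore unaffected.

For larger $|\theta|$, compactness of the unit sphere and (1) show that at most $n\{\kappa+o(1)\}$ good observations have squared residual below $T$. The trimmed sum of squares is then at least
$$nT\{u_0-\kappa-n'/n-o(1)\}.$$
For large $T$ this exceeds its value at zero, which is at most $n\{1+o(1)\}$. □

## 7. Examples

Table 1 evaluates Theorem 1 for four designs, with group labels sampled independently.

**Table 1.** The final run of agreement, and the limiting probability that it exceeds $t$ times the stated scale.

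| Design | Constant | Scale of $K^*$ | Limit |
|---|---|---|---|
| Straight line, uniform regressor | $G=1$ | $(n/\log n)^{1/2}$ | $\exp(-t^2/8)$ |
| Two groups, probabilities $f\ne\frac12$ and $1-f$ | $G=2\lvert1-2f\rvert$ | $(n/\log n)^{1/2}$ | $\exp(-\lvert1-2f\rvert t^2/4)$ |
| Location | $J=1$ | $(n/\log n)^{2/3}$ | $\exp(-2t^3/27)$ |
| $p$ equally likely groups | $J=(p+1)/2$ | $(n/\log n)^{2/3}$ | $\exp\{-(p+1)t^3/27\}$ |

In the first row, $\ell=1+3U^2$ with $U$ uniform on $(-1,1)$. In the second, $\ell$ is the reciprocal of the group probability. In the last, triples within one group contribute $1$ to $J$. Triples in which only observations 2 and 3 share a group contribute $(p-1)/2$, and the others contribute nothing.

The comparison of two groups shows how sensitive the answer is. Any fixed imbalance lowers the exponent from $2/3$ to $1/2$.

## 8. Discussion

Under our conditions, the FS reproduces exact LTS over a long final stretch and at a positive expected fraction of the earlier steps. It also fails at a positive expected fraction of steps, although after the first $O(\log n)$ steps the resulting change in the BIC tends uniformly to zero.

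Several restrictions remain. We have no closed form for $\pi(u)$ and no rates of convergence. The results concern exact LTS, rather than its approximation by subsampling. They do not cover unbounded regressors or a search started from only $p$ observations.

The exponent $1/2$ arises because LTS allows for leverage when admitting an observation, while the FS ranks raw residuals. This suggests that the leverage-scaled residuals of Hadi and Simonoff (1993) would give the exponent $2/3$ for every design. We have not proved this.

## Appendix A. Proofs of Two Lemmas

**Proof of Lemma 1.** On $\Omega_n$ the $r_h$ are bounded away from zero, and we take $\delta$ small compared with this bound. Until $\delta$ is fixed, the constants do not depend on it. Put $d=|\theta-\theta'|$ and $\chi=e^{-r_h^2/4}$.

The sets $S=S_h(\theta)$ and $S'=S_h(\theta')$ are cut out by $W(\theta,r)$ and $W(\theta',r')$. Here $|r-r'|\le Bd$, and both radii are within $B\delta$ of $r_h$. The symmetric difference of these regions has probability $O(\chi d)$, so (1) gives part 1.

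Uniformly in $r$, we have $E[x(y-x^T\theta);W(\theta,r)]=O(|\theta|)$. Hence (1) gives $V_S=h\{I+O(\delta)\}$ and $T_h(\theta)=O(\delta)$. The expectation vanishes at $\theta=0$, which gives the first half of part 3. The second half follows from the formula for adding one observation.

For part 2, let $\sum^\pm$ be the sum over $S\setminus S'$ minus the sum over $S'\setminus S$. The normal equations give
$$T_h(\theta)-T_h(\theta')=V_S^{-1}\sum\nolimits^\pm x_i\{y_i-x_i^TT_h(\theta')\}.$$
Each residual in this sum is $\operatorname{sign}(y_i)\{r_h+O(\delta)\}$. The difference is therefore
$$(r_h/h)\Big\{\sum\nolimits^\pm\operatorname{sign}(y_i)x_i+O(\delta)|S\triangle S'|\Big\}.$$

The expectation of $\operatorname{sign}(y)x$ over $W(\theta,r)$ is $E[x\{\Phi(r+x^T\theta)-\Phi(r-x^T\theta)\}]$. Apply the mean value theorem, and use (1) with $(nP\log n)^{1/2}\le\delta nP+\delta^{-1}\log n$. Then
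$$\sum\nolimits^\pm\operatorname{sign}(y_i)x_i=2n\phi(r_h)(\theta-\theta')+O(\delta n\chi d+\delta^{-1}\log n).$$
Now $h/n=2\Phi(r_h)-1+o(1)$, and $r_h\chi$ is bounded. So
$$T_h(\theta)-T_h(\theta')=\rho(r_h)(\theta-\theta')+O(\delta d)+O(\delta^{-1}r_hn^{-1}\log n).$$
As $\rho(r_h)$ is bounded away from one, a small fixed $\delta$ gives part 2.

For part 4, let $\Psi_\theta$ and $\Psi_{n,\theta}$ be the population and empirical distribution functions of the squared residuals. By (1), their difference tends to zero uniformly in both arguments. The trimmed sum of squares is
$$n\int_0^\infty\{h/n-\Psi_{n,\theta}(t)\}_+\,dt.$$
Always $\Psi_\theta\le\Psi_0$, which gives $R(L_h)\ge n/C$.

Since $P(|x^T\theta|\ge|\theta|/2)\ge3/(4B^2)$, the difference $\Psi_0(t)-\Psi_\theta(t)$ is bounded below, for $|\theta|\ge\delta$, by a positive continuous function of $t>0$. For large $T$, the integral over $[0,T]$ at such $\theta$ thus exceeds that at zero by a positive constant independent of $T$, up to $o(1)$. At zero, the remaining integral is at most
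$$n^{-1}\sum(y_i^2-T)_+=E(y^2-T)_++o(1),$$
which is smaller than that constant for large $T$. Hence $|\theta_h^L|\le\delta$. □

**Proof of Lemma 3.** For each $S$, change variables from $y$ to $\theta=\theta_S$ and $e=y-X\theta$. Put $U=\sum_Sx_ie_i$ and $U'=\sum_{S^c}x_ie_i$. Then
$$dy=\det(V_S)\,\delta_0(U)\,d\theta\,de,$$
where $\delta_0$ is the Dirac mass. On $U=0$, the normal density of $y$ is
$$\prod\phi(e_i)\exp(-\theta^TU'-\theta^TV\theta/2).$$
Summing over $S$ expresses the required expectation as
$$E\Big[1\{S\text{ typical},\ \Pi_n(S)\in\mathcal E\}\,\det(V_S)\,\delta_0(U)\int_{|\theta|\le\alpha n^{-1/2}}e^{-\theta^TU'-\theta^TV\theta/2}\,d\theta\Big]. \tag{14}$$
In (14) the $e_i$ are independent standard normal, and $S$ indexes the $h$ smallest $|e_i|$.

Condition on $X$, $S$, $r$ and the window points with their indices, in a typical case. The window contributes $O(n^{1/4})$ to $U$ and $U'$. The remaining $e_i$ are independent symmetric truncated normal variables. Those in $S$ have variance $1-\rho+o(1)$. Those outside $S$ have variance $\{1-u(1-\rho)\}/(1-u)+o(1)$.

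The factor $\delta_0(U)$ evaluates a conditional density. The characteristic function of an interior $e_i$ is bounded in modulus by $(1+bt^2)^{-1/2}$ for some $b>0$. For every vector $t$, a fixed positive fraction of the interior observations have $|x_i^Tt|\ge|t|/2$. The characteristic function of the normalized sum is therefore dominated by an integrable function. Fourier inversion gives the density
$$\{2\pi h(1-\rho)\}^{-p/2}\{1+o(1)\}.$$

Independently, for $\theta=n^{-1/2}t$ with $|t|\le\alpha$, the conditional mean of $e^{-\theta^TU'}$ is
$$\exp[\{1-u(1-\rho)\}|t|^2/2+o(1)].$$
The conditional weight in (14) thus converges, uniformly over typical cases, to
$$\Gamma_\alpha=\Big\{\frac{u}{2\pi(1-\rho)}\Big\}^{p/2}\int_{|t|\le\alpha}e^{-u(1-\rho)|t|^2/2}\,dt.$$
This tends to $(1-\rho)^{-p}$ as $\alpha\to\infty$.

Finally, under the independent law $S$ is typical with probability tending to one. Given a typical $r$, the window consists of the point at zero and two independent binomial processes. Each has intensity $\{1+O(n^{-1/4})\}\,ds\,\nu(dv)$ on an interval of length $(\log n)^3$. Its total variation distance from $\Pi_n$ therefore tends to zero. □

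## References

Atkinson, A.C., Riani, M., 2000. Robust Diagnostic Regression Analysis. Springer, New York.

Boucheron, S., Bousquet, O., Lugosi, G., 2005. Theory of classification: a survey of some recent advances. ESAIM: Probability and Statistics 9, 323–375.

Burton, R.M., Keane, M., 1989. Density and uniqueness in percolation. Communications in Mathematical Physics 121, 501–505.

Freedman, D., 1974. The Poisson approximation for dependent events. Annals of Probability 2, 256–269.

Hadi, A.S., Simonoff, J.S., 1993. Procedures for the identification of multiple outliers in linear models. Journal of the American Statistical Association 88, 1264–1272.

Johansen, S., Nielsen, B., 2016. Analysis of the Forward Search using some new results for martingales and empirical processes. Bernoulli 22, 1131–1183.

Riani, M., Atkinson, A.C., Corbellini, A., Farcomeni, A., Laurini, F., 2022. Information criteria for outlier detection avoiding arbitrary significance levels. Econometrics and Statistics. DOI: 10.1016/j.ecosta.2022.02.002.

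Rousseeuw, P.J., 1984. Least median of squares regression. Journal of the American Statistical Association 79, 871–880.

Víšek, J.Á., 2006. The least trimmed squares. Part III: asymptotic normality. Kybernetika 42, 203–224.
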